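# A SPLITTING APPROACH TO MEASURE-FREE CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goodman showed that the conditional objects of a boolean algebra are closed under elementwise negation, sum, disjunction and conjunction, and he gave explicit formulas for these operations. Here all of the formulas, for any finite number of arguments, are obtained from one observation. The algebra splits into finitely many factors, in each of which every given conditional object is $\{0\}$, $\{1\}$, or the whole factor. In that situation the formulas can be read off without calculation.

The same argument gives the sum and product formulas over commutative von Neumann regular rings with unity, and Goodman's extensions to cosets of arbitrary ideals. A direct proof of his characterization of conditional objects is also included.

## 1. INTRODUCTION

This paper gives a new proof of the central result of Goodman [1], Theorem 3.1 there, on which the calculus of conditional objects rests. The statements proved below are due to Goodman, but no result of [1] is assumed.

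Let $\Omega$ be a boolean algebra, with negation $a'$, disjunction $a\vee b$, conjunction $ab$, and sum $a+b=ab'\vee a'b$. For $a,b\in\Omega$, the *conditional object* with consequent $a$ and antecedent $b$ is

$$(a|b)=a+\Omega b'=\{x\in\Omega : xb=ab\}. \tag{1.1}$$

The two descriptions agree because $\Omega b'=\{y: yb=0\}$. Write $\tilde\Omega$ for the collection of all conditional objects. Directly from (1.1),

$$(a|1)=\{a\},\qquad (a|0)=\Omega,\qquad (a|b)=(ab|b). \tag{1.2}$$

Operations on subsets of $\Omega$ always mean the *natural class extensions*

$$A'=\{x':x\in A\},\qquad A*C=\{x*y: x\in A,\ y\in C\},\qquad *\in\{+,\vee,\cdot\}. \tag{1.3}$$

Two questions arise:

> Do the operations (1.3) take conditional objects to conditional objects?
> If so, what are the resulting consequents and antecedents?

The difficulty is one of existence. Once a candidate for $(a|b)\cdot(c|d)$ is proposed, each of its elements must be shown to factor as $xy$ with $x\in(a|b)$ and $y\in(c|d)$. In [1] this is done with a criterion for an auxiliary set to be an ideal, followed by an explicit solution of an equation in two unknowns. The passage to more than two arguments is omitted there.

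The approach taken here reduces the problem to a case in which the only factorization needed is $z=z\cdot1\cdots1$. Section 2 illustrates the idea, proves the characterization theorem, and discusses earlier work. Section 3 contains the main proof. Section 4 treats regular rings and arbitrary ideals.

## 2. AN EXAMPLE

Take $\Omega=\{0,1\}^5$. A member of $(a|b)$ must agree with $a$ wherever $b$ is $1$, and is free elsewhere. Writing $\star$ for a free coordinate, consider

| | consequent | antecedent | set of events |
|---|---|---|---|
| $(a\mid b)$ | $01100$ | $11100$ | $(0,1,1,\star,\star)$ |
| $(c\mid d)$ | $01000$ | $01010$ | $(\star,1,\star,0,\star)$ |

Both sets are Cartesian products, so they can be multiplied one coordinate at a time:

$$(a|b)\cdot(c|d)=(0,1,\star,0,\star)=(01000\,|\,11010). \tag{2.1}$$

A coordinate of the result is fixed exactly when the first argument is fixed at $0$, or the second is fixed at $0$, or both are fixed. The new antecedent is therefore $a'b\vee c'd\vee bd$. Section 3 shows that this reasoning applies in every boolean algebra.

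The choice of the sets (1.1) is justified by Theorem 2.1 of [1]. To state it precisely, call a family of sets $[a|b]\subseteq\Omega$ *admissible* if, for each $b$, the set $[a|b]$ is the class of $a$ under an equivalence relation on $\Omega$, and for all $a,b,c$,

$$[a|b]=[ab|b],\qquad [a|b]'=[a'|b],\qquad [a|b]*[c|b]=[a*c\,|\,b],\quad *\in\{+,\vee,\cdot\}. \tag{2.2}$$

### Theorem 2.1 Characterization of Conditional Objects

For $\Omega$ boolean, the family $(a|b)$ is admissible, and $(a|b)\subseteq[a|b]$ for every admissible family. Hence it is the unique admissible family with smallest classes.

**Proof.** The sets $(a|b)$ are the classes of the relation $xb=yb$. They satisfy (2.2) by (1.2) and Corollary 3.1 below, whose proof does not use the present theorem. For any admissible family, $xb=ab$ implies

$$x\in[x|b]=[xb|b]=[ab|b]=[a|b].\qquad\square$$

The closest earlier work is that of Goodman, Nguyen and Walker [2] and Goodman and Nguyen [3], where $(a|b)$ is treated as the order interval $[ab,\,a\vee b']$. This leads to the simplest earlier proof known to me. One identifies cosets with intervals, and factors each $z\in[l_1l_2,u_1u_2]$ as $(z\vee l_1)(z\vee l_2)$, with $z\vee l_i\in[l_i,u_i]$. A boolean calculation then turns the new endpoints back into a consequent and an antecedent. Disjunction is dual, while the sum, which is not monotone, is handled separately. That argument uses the order, so it does not apply as it stands to regular rings. The proof below needs no change of representation, no factorization formula and no boolean calculation, and one reduction serves for all the operations and for regular rings. I have not had the full texts of [2] and [3] at hand, so the comparison is with the interval argument as just described.

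The reading of a conditional as true, false or undetermined goes back to de Finetti and Schay [4], and Goodman's operations are well known to follow Kleene's three-valued tables; see [2, Chapter 3], [5] and [6]. The splitting device is also old. For boolean algebras it is Boole's development into constituents, which underlies the verification of boolean identities at $0$ and $1$. For regular rings it is the "elementary local-global machinery" of Lombardi and Quitté [7, Chapter IV]. The contribution here is to apply this device directly to the *sets* in (1.3), where it settles the existence question along with the formulas.

## 3. BASIC PROPERTIES OF CONDITIONAL OBJECTS

### Theorem 3.1

Let $\Omega$ be any boolean algebra. Then $\tilde\Omega$ is closed under the operations (1.3). For all $a,b,c,d\in\Omega$,

$$(a|b)'=(a'|b)=(a'b|b), \tag{3.1}$$

$$(a|b)+(c|d)=(a+c\,|\,bd)=(ab+cd\,|\,bd), \tag{3.2}$$

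$$(a|b)\vee(c|d)=(a\vee c\,|\,ab\vee cd\vee bd)=(ab\vee cd\,|\,ab\vee cd\vee bd), \tag{3.3}$$

$$(a|b)\cdot(c|d)=(ac\,|\,a'b\vee c'd\vee bd)=(abcd\,|\,a'b\vee c'd\vee bd). \tag{3.4}$$

The three binary operations are associative and commutative on $\tilde\Omega$, and for all $m\ge1$ and $a_i,b_i\in\Omega$,

$$(a_1|b_1)+\cdots+(a_m|b_m)=(a_1+\cdots+a_m\,|\,b_1\cdots b_m), \tag{3.5}$$

$$(a_1|b_1)\vee\cdots\vee(a_m|b_m)=(a_1\vee\cdots\vee a_m\,|\,a_1b_1\vee\cdots\vee a_mb_m\vee b_1\cdots b_m), \tag{3.6}$$

$$(a_1|b_1)\cdots(a_m|b_m)=(a_1\cdots a_m\,|\,a_1'b_1\vee\cdots\vee a_m'b_m\vee b_1\cdots b_m). \tag{3.7}$$

### Proof and remarks.

Associativity and commutativity pass from elements to subsets by (1.3). It is enough to prove (3.5)–(3.7) and $(a_1|b_1)'=(a_1'|b_1)$. The other formulas follow from (1.2) and the case $m=2$, applied to $a,c$ and to $ab,cd$.

*Step 1: We may assume that every $a_i$ and $b_i$ is $0$ or $1$.*

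Choose from each $a_i$ and each $b_i$ either the event or its negation, and multiply the choices. Let $e_1,\dots,e_k$ be the nonzero products so obtained. They are disjoint and have sum $1$, so

$$\Omega\cong\Omega e_1\times\cdots\times\Omega e_k,\qquad x\mapsto(xe_1,\dots,xe_k), \tag{3.8}$$

with inverse given by summation. In the factor $\Omega e_j$, whose unity is $e_j$, each $a_i$ and $b_i$ becomes zero or unity.

The condition $xb=ab$ is checked coordinate by coordinate. Hence every conditional object is the Cartesian product of the corresponding conditional objects in the factors. The operations (1.3) act on Cartesian products factor by factor, because the coordinates of their elements can be chosen independently. So each formula holds in $\Omega$ as soon as it holds in every factor, and we may replace $\Omega$ by a factor.

*Step 2: Inspection.*

By (1.2), each argument $(a_i|b_i)$ is now $\{0\}$, $\{1\}$ or $\Omega$. If every $b_i=1$, the two sides of each formula are the same singleton. So suppose that some $b_i=0$. Then one argument is $\Omega$, and $b_1\cdots b_m=0$.

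* *Negation and sum.* We have $\Omega'=\Omega$, and $\Omega+A=\Omega$ for nonempty $A$. The antecedent on the right is $0$, so both sides are $\Omega$.

* *Conjunction.* If some argument is $\{0\}$, that is, if some $a_i'b_i=1$, then both sides of (3.7) are $\{0\}$. Otherwise the antecedent on the right is $0$, and every argument on the left contains $1$. Since one argument is $\Omega$, both sides are $\Omega$.

* *Disjunction.* If some argument is $\{1\}$, that is, if some $a_ib_i=1$, then both sides of (3.6) are $\{1\}$. Otherwise the antecedent on the right is $0$, and every argument on the left contains $0$. Again both sides are $\Omega$. $\square$

Note that the factors in (3.8) may be infinite: only the given events are reduced to $0$ and $1$. For this reason no finiteness, atomicity or representation theorem is needed.

### Corollary 3.1

For $\Omega$ boolean, $a,b,c\in\Omega$ and $*\in\{+,\vee,\cdot\}$,

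$$(a|b)'=(a'|b),\qquad (a|b)*(c|b)=(a*c\,|\,b). \tag{3.9}$$

**Proof.** When $d=b$, every antecedent in (3.1)–(3.4) equals $b$. $\square$

## 4. ADDITIONAL PROPERTIES: REGULAR RINGS AND ARBITRARY IDEALS

The proof in [1] also covers sums and products over regular rings, and it ends by stating two formulas for arbitrary ideals, (3.23) and (3.24) there. These follow from the same two steps.

A commutative ring $\Omega$ with unity is *(von Neumann) regular* if each $a\in\Omega$ satisfies $a=\lambda_aa^2$ for some $\lambda_a\in\Omega$. Then $a^\circ=\lambda_aa$ is an idempotent generating the ideal $\Omega a$. It does not depend on the choice of $\lambda_a$, since idempotents $e,f$ generating the same ideal satisfy $e=ef=f$. As in [1], put

$$a'=1-a^\circ,\qquad a\vee b=a^\circ+b^\circ-a^\circ b^\circ,\qquad (a|b)=a+\Omega b'. \tag{4.1}$$

In the boolean case $a^\circ=a$, and these are the previous definitions.

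### Theorem 4.1

Let $\Omega$ be a commutative regular ring with unity.

(i) Formulas (3.5) and (3.7) hold in $\Omega$.

(ii) For all ideals $I,J$ and all $a,c\in\Omega$, the set $IJ+Ja+Ic$ is an ideal, and

$$(I+a)\cdot(J+c)=(IJ+Ja+Ic)+ac. \tag{4.2}$$

(iii) If $\Omega$ is boolean, then also

$$(I+a)\vee(J+c)=(IJ+Ja'+Ic')+(a\vee c). \tag{4.3}$$

### Proof.

Given finitely many elements $t$ of $\Omega$, form (3.8) from the idempotents $t^\circ$ and $t'$. Since $tt'=0$ and $\lambda_tt=t^\circ$, each given $t$ becomes *zero or invertible* in each factor. The factors are regular, and the operations (4.1) act coordinatewise. Thus Step 1 allows us to assume that each given element is zero or invertible.

(i) Split along the $a_i$ and $b_i$. Now $(a|b)=\{a\}$ for invertible $b$, and $(a|0)=\Omega$. Step 2 applies to sums and products with two changes of wording: "every $b_i=1$" becomes "every $b_i$ is invertible", and "contains $1$" becomes "contains an invertible element".

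(ii) Every $x\in I\cap J$ equals $xx^\circ$ with $x^\circ\in J$. So the elementwise product $IJ$ is the ideal $I\cap J$, and $IJ+Ja+Ic$ is a sum of ideals.

Each element of either side of (4.2) is built from finitely many elements of $I$ and $J$. Each side is therefore the union of the corresponding sets for finitely generated subideals, and we may take $I$ and $J$ finitely generated. Split along $a$, $c$ and the generators. An ideal of a finite product is the Cartesian product of its components, so we may assume that each of $I,J$ is $\{0\}$ or $\Omega$, and that each of $a,c$ is zero or invertible.

If $I=J=\{0\}$, both sides are $\{ac\}$. Otherwise, by symmetry, let $I=\Omega$. If $J+c=\{0\}$, both sides are $\{0\}$. In the remaining case $J=\Omega$ or $c$ is invertible, and both sides are $\Omega$.

(iii) Here $x\vee y=1+x'y'$ and $(I+a)'=I+a'$. Apply (4.2) to $a',c'$ and add $1$ to both sides. $\square$
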